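# On-Line Learning Separates Gaussian Sources — Maximum Entropy with Linear Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-line natural gradient rule for blind separation uses only the present value of the outputs, and its theory admits at most one Gaussian source. We ask whether this restriction belongs to the rule or only to the objective from which it is derived. We prove that, with linear activation functions of suitably unequal slopes, the rule separates any number of stationary Gaussian sources having distinct rational spectra. The cross-talking converges to zero with probability arbitrarily close to one.

The averaged rule only whitens the mixture. We show that the fluctuations of the on-line rule add a slow deterministic rotation, which we calculate explicitly and analyze globally. The same rotation separates a class of non-Gaussian sources, even when their spectra coincide.

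The effect disappears for equal slopes and for small square-integrable learning rates. For two Gaussian sources, linear functions with different slopes are the only odd increasing polynomial activation functions that produce it.

## 1 Introduction

Suppose that independent stationary signals are observed through linear mixtures, and that a de-mixing matrix is adapted while the signals arrive. Yang and Amari (1997) showed that Maximum Entropy (ME) and Minimum Mutual Information (MMI) both lead to the continuous-time rule

$$\frac{dW}{dt}=\eta(t)\{I-\Phi(y)y^T\}W,\qquad \Phi(y)=(\phi_1(y_1),\dots,\phi_n(y_n))^T, \tag{A}$$

whose form goes back to Cichocki et al. (1994). They allow each output its own sigmoid $g_a$, with $\phi_a=-g_a''/g_a'$, and assume that at most one source is Gaussian.

This assumption looks unavoidable. Both objectives depend only on the distribution of the outputs at one instant, which does not change when standardized Gaussian sources are rotated (Comon 1994). Temporal dependence does not move the optima of such an objective (Forré 2026, Remark 7.8). Methods for Gaussian sources therefore use delayed correlations (Molgedey and Schuster 1994; Belouchrani et al. 1997) or non-stationary variances (Matsuoka et al. 1995).

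However, $W(t)$ itself remembers the recent input. Can (A) use this memory to separate stationary Gaussian sources? We show that it can. The activation functions which succeed are $\phi_a(y)=\gamma_a y$, for which the entropy sees nothing beyond covariances. With equal gains $\gamma_a$, this is the whitening rule of Cardoso and Laheld (1996). Unequal gains turn it into a separation rule.

The closest earlier work concerns noise-induced motion along a manifold of equilibria (Katzenberger 1991; Blanc et al. 2020). For independent samples, Li et al. (2022) identify the limit of stochastic gradient descent over times of order $\eta^{-2}$. Pashakhanloo and Koulakov (2023) find a rotational diffusion in a linear network, and Wiegerinck and Heskes (1994) study how correlated inputs affect on-line learning. Unequal weights are also used to obtain principal components (Oja et al. 1992), but there they select the solution already in the averaged equation. To our knowledge, it has not been shown that the fluctuations of a whitening rule solve the separation problem. To prove exact convergence, we control the drift for correlated inputs over an infinite time interval.

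Section 2 states the assumptions. The drift is derived in Section 3, and the separation theorems are given in Section 4. Section 5 shows when the effect fails, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem

Let $s_1(t),\dots,s_n(t)$, $n\ge2$, be mutually independent stationary processes with zero mean and unit variance. We observe $x=As$, where $A$ is unknown and non-singular, and form $y=Wx$. The initial matrix $W(0)$ is non-singular and independent of the sources. We call $W$ *separating* if $WA$ is the product of a non-singular diagonal matrix and a permutation matrix.

We assume that the sources are polynomials of a stationary càdlàg Markov process $Z(t)\in\mathbb R^N$ with the following properties:

- It has moments of all orders.
- For each $d$, its transition semigroup acts on the polynomials of degree at most $d$ as a matrix exponential $e^{t\mathcal A}$.
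- For each polynomial $f$, $e^{t\mathcal A}f\to E f(Z)$ as $t\to\infty$.

These are ergodic polynomial processes (Cuchiero et al. 2012). All Gaussian sources with rational spectral densities are included, with $Z$ a stable linear diffusion. Every polynomial $f$ of mean zero has a polynomial *corrector* $\chi=\int_0^\infty e^{t\mathcal A}f\,dt$, which satisfies $\mathcal A\chi=-f$.

Let $r_a(u)=E[s_a(0)s_a(u)]$, regarded as an element of $L^2(\mathbb R)$. Define

$$\kappa_a=\int_{\mathbb R}\{\mathrm{Cov}(s_a(0)^2,s_a(u)^2)-2r_a(u)^2\}\,du,\qquad \Delta_{ab}=2\|r_a-r_b\|^2+\kappa_a+\kappa_b .$$

Our separation condition is

$$\kappa_a\ge0\ \text{ for all }a,\qquad \Delta_{ab}>0\ \text{ for all }a\ne b. \tag{1}$$

For Gaussian sources $\kappa_a=0$, and (1) says that the spectra are distinct. No method can do with less, since two Gaussian sources with the same spectrum can be rotated without changing their law as processes.

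The learning rate is always positive and absolutely continuous, with

$$0\le-\dot\eta\le\eta^2/4,\qquad \|\eta\|:=\eta(0)+\int_0^\infty\eta^{5/2}dt<\infty. \tag{2}$$

These conditions imply $\eta\to0$ and $\int\eta\,dt=\infty$. The main example is $\eta=(t+t_0)^{-1/2}$, for which $\int\eta^2dt=\infty$ and $\|\eta\|\to0$ as $t_0\to\infty$.

## 3 Averaged Learning vs On-Line Learning

Take $\Phi(y)=Dy$ with $D=\mathrm{diag}(\gamma_1,\dots,\gamma_n)>0$. This is ME with $g_a'(y)\propto e^{-\gamma_ay^2/2}$. For $C=D^{1/2}WA$, the rule becomes

$$\dot C=\eta D\,\Xi\,D^{-1}C,\qquad \Xi=I-Css^TC^T. \tag{3}$$

Only the ratios of the gains matter. Write $|\cdot|$ for the Frobenius norm. The solution exists for all time because $\frac{d}{dt}|D^{-1}C|^2\le2\eta|D^{-1}C|^2$. It stays non-singular by the determinant formula (15) of Yang and Amari (1997).

### 3.1 The averaged rule

The polar decomposition of $D^{-2}C$ gives smooth coordinates

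$$C=DPD^{-1}Q,\qquad P=I+V \text{ symmetric positive definite},\qquad Q\in O(n).$$

We have $CC^T=I$ exactly when $V=0$. Put $\dot Q=\Omega Q$, so that $\Omega$ is skew-symmetric. Substituting in (3), and then subtracting the transpose, we obtain

$$\dot V+PD^{-1}\Omega D=\eta\,\Xi P,\qquad PD^{-1}\Omega D+D\Omega D^{-1}P=\eta[\Xi,V]. \tag{4}$$

Define

$$m_{ij}=\frac{\gamma_i}{\gamma_j}+\frac{\gamma_j}{\gamma_i}\ge2,\qquad \xi=ss^T-I,\qquad\tilde\xi=Q\xi Q^T .$$

Let $m\circ$ and $m^{-1}\circ$ denote entrywise multiplication and division by $m_{ij}$. At $V=0$, the left side of the second equation in (4) is $m\circ\Omega$. Hence that equation determines $\Omega$ for small $V$. Since $CC^T=I+m\circ V+O(|V|^2)$, we get

$$\dot V=\eta\{-m\circ V-\tilde\xi+O(|V|^2)+O(|V|)\xi\}, \tag{5}$$

$$\Omega=\eta\{m^{-1}\circ[V,m\circ V]+m^{-1}\circ[V,\tilde\xi]+O(|V|^3)+O(|V|^2)\xi\}. \tag{6}$$

Here $O(|V|^k)\xi$ is linear in $\xi$, and all coefficients are smooth in $(V,Q)$. The *averaged rule* is obtained by setting $\xi=0$.

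**Lemma 1** *The averaged rule started at $C$ converges to a matrix $\Pi(C)\in O(n)$. If $W(0)A$ has independent standard Gaussian entries, then $\Pi(C(0))$ is Haar distributed, for every $D$.*

Indeed, the negative entropy is, up to a constant, $L=\frac12|C|^2-\log|\det C|$. Its sublevel sets are compact in $Gl(n)$, and along the averaged rule

$$\dot L=-\frac\eta2\sum_{i,j}m_{ij}(I-CC^T)_{ij}^2 .$$

Thus $V\to0$. By (5) this convergence is exponential in $\int\eta\,dt$, so $Q$ converges by (6). The second assertion follows from $\Pi(CR)=\Pi(C)R$ for $R\in O(n)$.

In particular, $\Pi(C(0))$ avoids any given null set for almost every $W(0)$. So the averaged rule almost never separates.

### 3.2 Drift along the whitening matrices

Let $M(u)=Q\,\mathrm{diag}(r_a(u))\,Q^T$. Expanding fourth moments in cumulants and using independence gives

$$K_{ij,kl}:=\int_{\mathbb R}E[\tilde\xi_{ij}(0)\tilde\xi_{kl}(u)]\,du=\langle M_{ik},M_{jl}\rangle+\langle M_{il},M_{jk}\rangle+\sum_a\kappa_aQ_{ia}Q_{ja}Q_{ka}Q_{la}, \tag{7}$$

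where $Q$ is held fixed. The integrand is even in $u$. Define a vector field on $O(n)$ by

$$b(Q)=\omega(Q)Q,\qquad \omega_{ij}=-\frac1{m_{ij}}\sum_k\rho_{ijk}K_{ik,kj},\qquad \rho_{ijk}=\frac{m_{ik}-m_{kj}}{m_{ik}+m_{kj}}. \tag{8}$$

This field has a simple interpretation. By (5), the entries of $V$ follow the fluctuations of the input with different relaxation rates. Two correlated entries with different rates trace out loops, as in a Brownian gyrator (Filliger and Reimann 2007). The commutators in (6) convert these loops into a rotation. The following theorem makes this precise.

**Theorem 1** *Fix the sources, $D$, $C(0)$ and $\varepsilon>0$. If $\|\eta\|$ is sufficiently small, there is a deterministic time $t_1$ such that, with probability at least $1-\varepsilon$,*

$$Q(t)=\Pi(C(0))+\int_{t_1}^t\eta^2\,b(Q)\,du+e(t),\qquad |V(t)|,\ |e(t)|\le\varepsilon\quad\text{for all }t\ge t_1, \tag{9}$$

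*and moreover $V(t)\to0$ and $e(t)$ converges as $t\to\infty$.*

Appendix A contains the proof.

Call a compact boundaryless manifold $N$ of zeros of a vector field *attracting* if, at each of its points, the linearization has $\operatorname{codim}N$ eigenvalues with negative real part. Its *basin* is the open set of points whose trajectories approach $N$.

**Corollary 1** *Let $\Pi(C(0))$ lie in the basin of an attracting manifold $N$ of $b$. As $\|\eta\|\to0$ among rates with $\int\eta^2dt=\infty$, the probability that $\mathrm{dist}(C(t),N)\to0$ tends to one.*

The argument is standard (Benaïm 1999). Use the time $\tau=\int_{t_1}^t\eta^2du$. There are a tube around $N$ and a time $T$ such that the flow of $b$ over time $T$ at least halves the distance to $N$ within the tube. By (9) and Gronwall's inequality, $Q$ enters the tube if $\varepsilon$ is small. Its distances to $N$ at successive intervals of length $T$ then satisfy

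$$d_{k+1}\le d_k/2+c\,o_k,$$

where $c$ is a constant and $o_k$ is the oscillation of $e$ on the $k$th interval. Since $o_k\le2\varepsilon$ and $o_k\to0$, these points stay in the tube and $d_k\to0$. Gronwall's inequality also controls the intermediate times.

## 4 Separation by unequal gains

### 4.1 Two sources

Let $n=2$, and write the first row of $Q$ as $(\cos\vartheta,\sin\vartheta)$. For the second row $(-\sin\vartheta,\cos\vartheta)$, formula (7) gives $K_{11,12}-K_{12,22}=-\frac14\Delta_{12}\sin4\vartheta$. For either sign of the second row, the flow of $b$ is therefore

$$\frac{d\vartheta}{d\tau}=-\frac{\nu\Delta_{12}}4\sin4\vartheta,\qquad \nu=\frac{\gamma_1\gamma_2}{\gamma_1^2+\gamma_2^2}\left(\frac{\gamma_1-\gamma_2}{\gamma_1+\gamma_2}\right)^2. \tag{10}$$

If $\gamma_1\neq\gamma_2$ and $\Delta_{12}>0$, the separating angles attract every angle except the four of maximal mixing.

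### 4.2 Extraction of one source

For general $n$, define an *$i$-face* to be a subset of $O(n)$ obtained by fixing the first $i$ rows to be signed coordinate vectors. It is a copy of $O(n-i)$. Under (1), the vectors

$$v_a=(\sqrt2\,r_a,\ \sqrt{\kappa_a}\,e_a)\in L^2(\mathbb R)\oplus\mathbb R^n$$

are distinct, because $\|v_a-v_b\|^2=\Delta_{ab}$.

**Lemma 2** *For all gains, $b$ is tangent to every face. Suppose (1) holds, $i<n$, $\gamma_i\ne1$ and $\gamma_{i+1}=\dots=\gamma_n=1$. Then $b$ vanishes on the $i$-faces. On each $(i-1)$-face, the $i$th row $q$ follows a positive multiple of the gradient of*

$$J(q)=\Big\|\sum_aq_a^2v_a\Big\|^2+\sum_a\ell_aq_a^2 \tag{11}$$

*on the unit sphere of the remaining coordinates. The constants $\ell_a$ depend only on the sources, the gains and the face.*

*Proof.* If row $k$ is a signed coordinate vector, then $M_{kj}=0$ and $Q_{ka}Q_{ja}=0$ for $j\ne k$. By (7) and (8), $\omega_{kj}=0$. Also $\omega_{kj}=0$ whenever $\gamma_k=\gamma_j$. This proves the first two assertions.

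Put $\mu=\gamma_i+\gamma_i^{-1}$ and $\rho=(\mu-2)/(\mu+2)>0$. For $j>i$, the coefficient $\rho_{ijk}$ equals $-\rho$ if $k=i$ and $\rho$ if $k>i$. For $k<i$ it is a number $\rho_k$ independent of $j$. Hence

$$\mu\,\omega_{ij}=2\rho K_{ii,ij}-\rho\sum_{k=1}^nK_{ik,kj}+\sum_{k<i}(\rho-\rho_k)K_{ik,kj}.$$

By (7),

$$K_{ii,ij}=\sum_aq_aQ_{ja}\Big\langle v_a,\sum_cq_c^2v_c\Big\rangle,\qquad \sum_kK_{ik,kj}=\sum_aq_aQ_{ja}\Big(\|r_a\|^2+\sum_c\langle r_a,r_c\rangle+\kappa_a\Big).$$

If $k<i$ and row $k$ is $\pm e_c$, then $K_{ik,kj}=\sum_aq_aQ_{ja}\langle r_a,r_c\rangle$. Thus, for suitable $\ell_a$,

$$\omega_{ij}=\frac{\rho}{2\mu}\sum_aQ_{ja}\frac{\partial J}{\partial q_a}.$$

The rows $j>i$ form an orthonormal basis of the tangent space of the sphere at $q$, which gives the last assertion. ∎

**Lemma 3** *Let the $v_a$ be distinct and the $\ell_a$ arbitrary. From almost every point of the sphere, gradient ascent of (11) converges to a signed coordinate vector at which the Hessian is negative definite.*

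The proof, in Appendix B, uses convexity in the variables $q_a^2$, as in Delfosse and Loubaton (1995) and Belkin et al. (2018).

Take $i=1$. Lemmas 2 and 3 show that the basins of the attracting 1-faces cover almost all of $O(n)$. Together with Lemma 1 and Corollary 1, this proves the following theorem.

**Theorem 2** *Assume (1), and let $D=\mathrm{diag}(\gamma,1,\dots,1)$ with any positive $\gamma\ne1$. For almost every $W(0)$, the first row of $W(t)A$ converges to a non-zero multiple of a coordinate vector, with probability tending to one as $\|\eta\|\to0$ among rates with $\int\eta^2dt=\infty$. For $n=2$, $W(t)$ converges to a separating matrix in the same sense.*

### 4.3 Separation of all sources

A hierarchy of gains makes a single network extract all the sources, without any deflation step.

**Theorem 3** *Assume (1). Let $W(0)$ be drawn from a probability density, and let $\varepsilon>0$. Put $\gamma_n=1$ and take any positive $\gamma_1\ne1$. Choose $\gamma_2,\dots,\gamma_{n-1}$ in turn, each different from 1 and sufficiently close to 1 given the earlier choices. Then, for every rate with $\int\eta^2dt=\infty$ and $\|\eta\|$ sufficiently small,*

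$$\Pr\{W(t)\text{ converges to a separating matrix}\}\ge1-\varepsilon .$$

*In particular, this holds for any number of Gaussian sources with distinct rational spectra.*

This is also proved in Appendix B.

## 5 When the effect fails

If all gains are equal, then $b=0$. By Theorem 1, with high probability $C(t)$ converges to a point near $\Pi(C(0))$. For almost every $W(0)$, this limit is not separating once $\|\eta\|$ is small.

The same conclusion holds for arbitrary gains if $\int\eta^2dt$ tends to zero with $\|\eta\|$. Hence the rates $(t+t_0)^{-\alpha}$, with $t_0$ large, have a sharp threshold. Theorems 2 and 3 give separation for $2/5<\alpha\le1/2$, whereas the usual stochastic approximation range $1/2<\alpha<1$ gives only whitening.

Non-linear activation functions, such as $y^3$, fail for a different reason. They inject noise along the manifold of equilibria that is too strong for the drift to overcome.

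**Theorem 4** *Let the sources be Gaussian with rational spectra. Let the $\phi_a$ be odd, strictly increasing polynomials, not all linear. If $\eta$ satisfies (2) and $\int\eta^2dt=\infty$, then the probability that (A) converges to a separating matrix is zero.*

Appendix C contains the proof. For two Gaussian sources with distinct rational spectra, this completes the classification within this class of activation functions and rates. Rule (A) separates in the sense of Theorem 2 if and only if both activation functions are linear and their slopes differ.

## 6 Examples

The following examples are calculated from the formulas above.

### 6.1 Gaussian signals

For Ornstein–Uhlenbeck sources with $r_a(u)=e^{-\lambda_a|u|}$,

$$\Delta_{ab}=\frac{2(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b(\lambda_a+\lambda_b)}.$$

Distinct correlation times therefore suffice. For two sources, (10) gives $\tan2\vartheta(\tau)=e^{-\nu\Delta_{12}\tau}\tan2\vartheta(0)$. Along this whole limiting trajectory, the entropy is already maximal and the mutual information is already zero.

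### 6.2 Signals with identical spectra

Let each source be redrawn from a fixed distribution at the times of its own Poisson process of rate $\lambda$. The spectra are identical, and

$$\kappa_a=2(Es_a^4-2)/\lambda.$$

By Theorem 3, the linear rule separates any number of such sources with Laplace marginals. For two symmetric binary sources, $\Delta_{12}<0$, and (10) with Corollary 1 shows that unequal gains drive the outputs to maximal mixing. Thus some sign condition in (1) is needed.

## 7 Conclusion

The on-line rule (A) can recover sources which neither the entropy nor the mutual information of the instantaneous outputs can identify. Unequal linear gains convert its fluctuations into a deterministic rotation. For Gaussian sources with rational spectra, this rotation achieves separation under the weakest possible condition, that the spectra are distinct.

The rotation takes a time of order $\eta^{-2}$, and we do not claim that it competes in speed with methods using explicit delays. Our results concern the continuous-time rule and give probability close to one. Any unequal gain suffices for extracting one source or separating two. For complete separation with $n\ge3$, the required closeness of the gains may depend on the sources, the initial distribution of $WA$, and $\varepsilon$. We do not know whether one choice works for all sources satisfying (1).

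## 8 Appendices

### 8.1 Appendix A: proof of Theorem 1

We use perturbed test functions (Kushner 1984). Assume $\|\eta\|\le1$. The letter $p$ denotes a non-negative polynomial of $Z(t)$, which may change between occurrences. Neither $p$ nor any implied constant depends on $\eta$.

Let $f$ be a polynomial in $Z$ whose coefficients are $C^1$ functions of $(\eta,C)$, and put

$$\mathcal Lf=\dot\eta\,\partial_\eta f+\partial_Cf\cdot\dot C+\mathcal Af .$$

By the product rule, $f-\int\mathcal Lf\,dt$ is a martingale when stopped on leaving a compact set of matrices. Its predictable quadratic variation is $\int(\mathcal A(f^2)-2f\mathcal Af)\,dt$. Terms of $f$ that do not involve $Z$ contribute nothing to this variation.

**Step 1: the correctors are small.** The process $\eta^4p^4$ has drift bounded by $\eta^4$ times a polynomial, and martingale variance $O(\int\eta^8dt)$. It therefore converges almost surely. Its mean tends to zero, so the limit is zero. With Doob's inequality, we obtain

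$$E\sup_t(\eta p)^4=O(\|\eta\|),\qquad \eta p\to0\ \text{ almost surely}. \tag{12}$$

**Step 2: the transient.** Fix a small $\delta>0$. Choose $T$ such that the averaged trajectory satisfies $|V|,\ |Q-\Pi(C(0))|\le\delta/2$ when $\int\eta\,dt=T$. Define $t_1$ by $\int_0^{t_1}\eta\,dt=T$.

Write (3) as $\dot C=\eta F(C,Z)$. Let $\bar F(C)=EF(C,Z)$, and let $\chi$ be the corrector of $F-\bar F$. In a compact neighborhood of the averaged trajectory,

$$\mathcal L(C+\eta\chi)=\eta\bar F(C)+O(\eta^2p), \tag{13}$$

and the martingale variance is $O(\int\eta^2dt)$. Now $\int_0^{t_1}\eta^2dt\le T\eta(0)$. By (12), Doob's inequality and Gronwall's inequality, the event

$$G=\{|V(t_1)|\le\delta,\ |Q(t_1)-\Pi(C(0))|\le\delta\}$$

has probability tending to one as $\|\eta\|\to0$. From now on, all expectations along the trajectory are restricted to $G$, and constants do not depend on $\delta$.

**Step 3: confinement of $V$.** Write (5) as $\dot V=\eta(a+\alpha\xi)$, where $a$ and the linear map $\alpha$ are smooth in $(V,Q)$. Choose $\varepsilon_0<1$ such that (5), (6) and $\mathrm{tr}(Va)\le-|V|^2$ hold for $|V|\le\varepsilon_0$. Assume $2\sqrt\delta<\varepsilon_0$, and let $\sigma$ be the first time after $t_1$ at which $|V|=\varepsilon_0$.

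Let $\theta$ be the corrector of $\xi$, and put $Y=|V+\eta\alpha\theta|^4$. Expand $Y$ in powers of $\eta$. Applying $\mathcal A$ to the first-order term $4\eta|V|^2\mathrm{tr}(V\alpha\theta)$ cancels the term containing $\xi$ in the derivative of $|V|^4$. Thus, before $\sigma$,

$$\mathcal LY\le-4\eta|V|^4+(\eta^2|V|^2+\eta^3)p\le-3\eta|V|^4+\eta^3p\le-\eta Y+\eta^3p. \tag{14}$$

The second inequality is Young's, and the third uses $Y\le3|V|^4+\eta^4p$.

Hence $Y-\int\eta^3p\,dt$, stopped at $\sigma$, is a supermartingale bounded below by an integrable variable. So the stopped $Y$ converges almost surely. Optional stopping gives

$$\Pr\Big\{G,\ \sup_{t_1\le t\le\sigma}Y>\delta^2\Big\}=O(\delta^2+\|\eta\|/\delta^2).$$

Together with (12), this shows that $|V|\le2\sqrt\delta$ throughout, and so $\sigma=\infty$, except with probability $O(\delta^2)+o(1)$.

Put $l(t)=\int_{t_1}^t\eta\,du$. By (2), $\eta(u)\le\eta(t)e^{(l(t)-l(u))/4}$ for $u\le t$. Applying (14) to the stopped process $e^{l}Y$ therefore yields

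$$E[\,|V(t)|^4;\ t<\sigma\,]=O(\delta^4e^{-l(t)}+\eta(t)^2). \tag{15}$$

In particular, the limit of $Y$ is zero on $\{\sigma=\infty\}$, and $V\to0$ there.

**Step 4: the rotation.** For symmetric $U,V$, define the symmetric bilinear map

$$h(U,V)_{ij}=-\frac1{2m_{ij}}\sum_k\rho_{ijk}(U_{ik}V_{kj}+V_{ik}U_{kj}).$$

The definition of $\rho_{ijk}$ gives $2h(V,m\circ V)=m^{-1}\circ[V,m\circ V]$. Put $R_0=(I+h(V,V))Q$. By (5) and (6), the quadratic terms without $\xi$ cancel in $\dot R_0$, leaving

$$\dot R_0=\eta\{\Lambda\xi+O(|V|^3)\},\qquad \Lambda\xi=\big(m^{-1}\circ[V,\tilde\xi]-2h(V,\tilde\xi)\big)Q+O(|V|^2)\xi .$$

Here $\Lambda(V,Q)$ is a linear map, smooth in $(V,Q)$ and zero at $V=0$.

Let $\tilde\theta=Q\theta Q^T$. Since $\dot V=-\eta\tilde\xi+O(\eta|V|p)$ and $\dot Q=O(\eta|V|p)$, we have

$$\mathcal L(R_0+\eta\Lambda\theta)=\eta^2\zeta+O(\eta|V|^3+\eta^2|V|p),\qquad \zeta=\big(2h(\tilde\xi,\tilde\theta)-m^{-1}\circ[\tilde\xi,\tilde\theta]\big)Q .$$

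For fixed $Q$, the evenness of the integrand in (7) gives $E[\tilde\xi_{ij}\tilde\theta_{kl}]=\frac12K_{ij,kl}$. This is symmetric in the two index pairs. So the commutator has mean zero, and $E\zeta=b(Q)$.

Let $\psi(Q,Z)$ be the corrector of $\zeta-b(Q)$, and put $R=R_0+\eta\Lambda\theta+\eta^2\psi$. Then

$$\mathcal LR=\eta^2b(Q)+O(\eta|V|^3+\eta^2|V|p+\eta^3p),\qquad R-Q=O(|V|^2+\eta p). \tag{16}$$

The martingale part of $R$ has quadratic variation rate $O((\eta^2|V|^2+\eta^4)p)$.

**Step 5: the total error.** By (15) and Hölder's inequality, the absolute drift error in (16) has expected integral over $[t_1,\sigma)$ at most a constant times

$$\int_{t_1}^\infty\big(\eta\delta^3e^{-3l/4}+\eta^2\delta e^{-l/4}+\eta^{5/2}\big)dt=O(\delta^3+\|\eta\|).$$

Likewise, the stopped martingale has total variance $O(\|\eta\|)$. Both contributions converge almost surely. Their suprema are controlled by the inequalities of Markov and Doob.

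The error $e(t)$ in (9) is the sum of these two contributions, of $Q(t_1)-\Pi(C(0))$, and of the increment of $Q-R$ from $t_1$ to $t$. By (12) and Step 3, $Q-R$ is uniformly small and tends to zero with high probability. Choosing first $\delta$ and then $\|\eta\|$ small proves the theorem. ∎

### 8.2 Appendix B: proofs of Lemma 3 and Theorem 3

We use three published results.

**(F1)** Every trajectory of an analytic gradient flow on a compact analytic manifold converges (Łojasiewicz 1984).

**(F2)** For a smooth flow, the points converging to equilibria having an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem (Shub 1987, Theorem III.7) and a countable covering.

**(F3)** Let $b_\delta$ be a smooth family of vector fields, all tangent to a manifold $N$ which is attracting for $b_0$. For small $|\delta|$, the basin of $N$ under $b_\delta$ contains a fixed neighborhood of $N$. There is a $C^3$ submersion $\pi$ from this basin onto $N$ which is the identity on $N$ and commutes with the flow. The trajectories through $x$ and $\pi(x)$ approach each other (Fenichel 1979, Theorem 9.1, extended to the basin by the flow).

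*Proof of Lemma 3.* Suppose a critical point has $q_a,q_b\ne0$ with $a\neq b$. Along the curve which replaces $q_a^2,q_b^2$ by $q_a^2+t,\ q_b^2-t$, the second derivative of $J$ is $2\|v_a-v_b\|^2>0$. By (F1) and (F2), almost every trajectory therefore converges to some $\pm e_k$ with negative semidefinite Hessian. We may also assume that no coordinate vanishes initially.

Put $w=\sum_aq_a^2v_a-v_k$ and $\beta_a=2\langle v_k,v_a-v_k\rangle+\ell_a-\ell_k$. The Hessian eigenvalues are $2\beta_a\le0$ for $a\ne k$, and

$$J(q)-J(e_k)=\sum_a\beta_aq_a^2+\|w\|^2,\qquad \frac d{d\tau}\log\frac{q_a^2}{q_k^2}=4\big(\beta_a+2\langle w,v_a-v_k\rangle\big).$$

The coordinates with $\beta_a<0$ decay exponentially. Since $J$ increases to $J(e_k)$, we have $\|w\|^2\le\sum|\beta_a|q_a^2$, so $w$ also decays exponentially. If $\beta_a=0$ for some $a\ne k$, then $\log(q_a^2/q_k^2)$ has a finite limit. This contradicts $q_a\to0$. ∎

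*Proof of Theorem 3.* Let $b_i$ be the field (8) for the gains $(\gamma_1,\dots,\gamma_i,1,\dots,1)$, and fix $\varepsilon'>0$. We show by induction that $b_i$ has an attracting union $N_i$ of $i$-faces whose basin has Haar measure greater than $1-\varepsilon'$. For $i=1$, Section 4.2 gives full measure.

Assume the claim for $i-1$. Take a compact subset of the basin of $N_{i-1}$ with measure greater than $1-\varepsilon'$. The field $b_i$ is tangent to $N_{i-1}$ and tends smoothly to $b_{i-1}$ as $\gamma_i\to1$. By (F3) and continuous dependence, this compact set lies in the basin of $N_{i-1}$ under $b_i$ whenever $\gamma_i$ is close to 1. Fix such a $\gamma_i\neq1$.

Let $N_i$ consist of the $i$-faces in $N_{i-1}$ at which the function $J$ of Lemma 2 has negative definite Hessian. By Lemmas 2 and 3, almost every trajectory in $N_{i-1}$ approaches $N_i$. The preimage of a null set under the submersion $\pi$ is null. Hence almost every trajectory in the basin of $N_{i-1}$ approaches $N_i$.

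It remains to check that $N_i$ is attracting. The field $b_i$ vanishes on $N_i$, and its linearization there preserves $TN_i\subset TN_{i-1}$. On $TN_{i-1}/TN_i$ it is a positive multiple of the Hessian of $J$. On $TO(n)/TN_{i-1}$ it is uniformly close to the linearization of $b_{i-1}$, and is therefore stable for $\gamma_i$ close to 1. This completes the induction.

The set $N_{n-1}$ consists of finitely many signed permutation matrices. The law of $W(0)A$ is absolutely continuous with respect to the Gaussian law in Lemma 1. We can therefore choose $\varepsilon'$, independently of $D$, so that $\Pi(C(0))$ lies in the basin of $N_{n-1}$ with probability at least $1-\varepsilon/2$. Corollary 1 and dominated convergence finish the proof. ∎

### 8.3 Appendix C: proof of Theorem 4

Now put $C=WA$ and write (A) as $\dot C=\eta F(C,Z)$. Gaussian integration by parts gives

$$\bar F(C)=\{I-\mathrm{diag}(E\phi_a'(y_a))\,CC^T\}C .$$

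Integrate (13), stopped on compact sets, and divide by $\int\eta\,dt$. The errors tend to zero in probability because $\eta\to0$. So any non-singular limit of $C(t)$ is almost surely a zero of $\bar F$.

The function $\sigma\mapsto E[\sigma s_a\phi_a(\sigma s_a)]$ has positive derivative for $\sigma>0$, and equals 1 at a unique $\sigma_a$. The non-singular zeros of $\bar F$ thus form the manifold $N=\mathrm{diag}(\sigma_a)O(n)$. Only finitely many of them are separating. Fix one of these, $C_*$.

At a point of $N$, let $\delta\Sigma$ be the variation of $CC^T$. The linearization of $\bar F(C)C^{-1}$ has off-diagonal entries $-\sigma_a^{-2}\delta\Sigma_{ab}$. Its diagonal entries are negative multiples of $\delta\Sigma_{aa}$. Each entry of $\delta\Sigma$ therefore decays, and $N$ is attracting.

Choose $a\ne b$ with $\phi_a$ non-linear. The functional $\ell(B)=\sigma_a^2B_{ab}-\sigma_b^2B_{ba}$ vanishes on the range of this linearization. With $\pi$ from (F3), put $u(C)=\ell(\pi(C)C_*^{-1})$. Then $u$ is constant along the averaged flow, and its derivative at $C_*$ in the direction $BC_*$ is $\ell(B)$. Consequently $f=\partial_Cu\cdot F$ has mean zero for every $C$ near $C_*$, and

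$$f(C_*,Z)=\sigma_b^2\phi_b(y_b)y_a-\sigma_a^2\phi_a(y_a)y_b .$$

This is a non-zero polynomial of two independent Gaussian sources, say $s_c$ and $s_d$. Expand it in products $H_j(s_c)H_k(s_d)$ of Hermite polynomials. Different products are uncorrelated at all lags. Each has integrated autocovariance $j!\,k!\int r_c^jr_d^k$, which is positive because rational spectral densities are positive almost everywhere. Hence the corrector $\chi$ of $f$ satisfies $E[f\chi]>0$ on a small closed ball around $C_*$.

For a constant $\lambda$,

$$\mathcal L\{e^{\lambda u}(1+\lambda\eta\chi)\}=\eta^2\zeta+O(|\dot\eta|p),\qquad \zeta=e^{\lambda u}(\lambda^2f\chi+\lambda\,\partial_C\chi\cdot F).$$

Take $\lambda$ so large that $E\zeta\ge c_0>0$ on the ball. Adding $\eta^2$ times the corrector of $\zeta-E\zeta$, we obtain a function $U$ with

$$\mathcal LU\ge c_0\eta^2-(|\dot\eta|+\eta^3)p .$$

By (12), the supremum of $|U|$ while $C$ is in the ball is integrable. Let $T_k$ be the first time at or after the integer $k$ at which $C$ is outside the open ball. Optional stopping gives $E\int_k^{T_k}\eta^2dt<\infty$. Since $\int\eta^2dt=\infty$, every $T_k$ is almost surely finite. Thus $C(t)$ converges to $C_*$ with probability zero. ∎
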